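# Potential Reduction and Wide Neighborhoods for Arbitrary Cones without Conjugate Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a primal-dual potential function which does not contain the conjugate barrier and supports the $O(\sqrt{\nu}\ln\frac1\epsilon)$ iteration bound. The cone is an arbitrary normal cone with a $\nu$-normal barrier. The potential is evaluated by one gradient of this barrier and one ratio test in the dual cone. From every strictly feasible pair, however badly centered, it can be decreased by $\frac{1}{20\sqrt\nu}$ using one matrix factorization and $O(\ln 2\nu)$ back-substitutions. A variant which monitors an estimate of the potential solves one linear system per iteration. In this variant, any independent barrier for the dual cone can replace the ratio test. Both methods accept arbitrary improving steps in the primal and the dual variables. The same technique gives an $O(\sqrt\nu\ln\frac1\epsilon)$ path-following method in one-sided wide neighborhoods of fixed width, for every such cone. It also gives an infeasible-start method for problems having either an optimal pair with zero duality gap or an improving ray. All results assume exact arithmetic.

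**Keywords:** conic optimization, nonsymmetric cones, self-concordant barriers, potential-reduction methods, wide neighborhoods, infeasible start.

## 1 Introduction

**Motivation.** A potential-reduction interior-point method (IPM) judges a trial point by a single number. Its worst-case bound therefore survives any line search or heuristic which improves this number. The standard choice is the Tanabe–Todd–Ye function [19, 14]
$$(\nu+\sqrt\nu)\ln\langle s,x\rangle+F(x)+F^*(s), \tag{1.1}$$
where $F$ is a $\nu$-normal barrier for the cone $K$ and $F^*$ is its conjugate. For the usual barriers of the exponential and power cones, and of many other nonsymmetric cones, $F^*$ has to be computed numerically.

Nesterov [11] observed that the dual cone often has an explicit barrier $F_D$ which is unrelated to the primal barrier $F_P$. He asked what primal-dual methods can achieve with such an *asymmetric* pair. He obtained potential-reduction methods with $O(\nu\ln\frac1\epsilon)$ iterations, and a method with $O(\sqrt\nu\ln\frac1\epsilon)$ iterations which stays in a small neighborhood of a central path. Thus the freedom of the steps and the square-root bound belonged to different methods.

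In this paper we obtain both in one method. Our potential is
$$\varphi(x,s)=q\ln\langle s,x\rangle-\ln\lambda(x,s),\qquad \lambda(x,s)=\max\{\lambda:\ s+\lambda\nabla F(x)\in K^*\},$$
with a constant $q\ge2$. The number $\gamma=\nu\lambda(x,s)/\langle s,x\rangle\in(0,1]$ measures centrality. For every normal cone and every normal barrier we prove the following.

1. From any strictly feasible pair, $\varphi$ can be decreased by $\frac1{20\sqrt\nu}$ with one factorization (Theorem 2). The duality gap is reduced by a factor $\epsilon$ in $O(\sqrt\nu\ln\frac1{\gamma_0\epsilon})$ iterations, where $\gamma_0$ is the initial centrality. The same bound is attained with one linear system per iteration (Theorem 3). An asymmetric pair of barriers can be used block by block, with a new choice at each iteration (Corollary 1).
2. For $q>2$, the potential credits all substantial progress. A feasible pair of any origin which improves the gap by a factor $\theta$ yields a decrease of at least $(q-2)\ln\frac1\theta-\ln(2^q\nu)$ (Theorem 1).
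3. The wide neighborhoods $\{\gamma\ge\text{const}\}$ admit an $O(\sqrt\nu\ln\frac1\epsilon)$ path-following method (Theorem 4).
4. For $q=2$, the potential also controls the residuals in the self-dual embedding, provided that an optimal pair with zero gap or an improving ray exists (Theorem 5).

Let us compare these statements with earlier work. For Linear Programming, $\lambda(x,s)=\min_i x^{(i)}s^{(i)}$, and potentials of this form were studied by Tunçel [20]. The ratio $\gamma$ is a version of the uniform proximity measure of Nesterov and Todd [15]. The classical iteration bound in its level sets is $O(\nu\ln\frac1\epsilon)$. Hung and Ye [7] approached the square-root bound by high-order corrections. Ai and Zhang [1] reached it by tolerating a small Euclidean violation of the one-sided constraint, and Li and Terlaky [8] extended this to Semidefinite Programming. We use both ideas. For homogeneous cones, see the weighted barriers of Chua [3]. All these analyses depend on the algebraic structure of the cone. We know of no earlier square-root bound in such neighborhoods for general cones.

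For general cones, the long-step methods [9, 12, 13] test their steps by values of the conjugate barrier, and the primal-dual scalings [21, 6, 2] need its gradient. The conjugate-free methods [18, 17, 24] are path-following schemes, confined to a neighborhood of the central path. Ye's primal potential-reduction method [22, 14] does attain the square-root bound without calling $F^*$. However, its potential is (1.1), so it can test only moves of $x$. Its bound also contains an initial term which can be of the order $\nu\ln\frac1{\gamma_0}$. We do not improve the order $\sqrt\nu\ln\frac1\epsilon$ itself. Our contribution is to attain it with an explicit merit function defined on all interior pairs.

The main tool is a scaling operator $\lambda\nabla^2F(x)+Z$ in which $Z$ *maps $K$ into $K^*$*. An operator of rank one always suffices. The part of $s$ which exceeds $-\lambda\nabla F(x)$ is then updated inside $K^*$ with no linearization error, however large it is. Low-rank corrections of the Hessian were introduced in this context by Tunçel [21]. What we exploit is the cone-preserving property of the correction.

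**Contents.** In Section 2 we introduce the potential and show that it depends only weakly on the barrier. In Section 3 we analyze one step with the new scaling. Section 4 contains the feasible-start potential-reduction methods. Section 5 treats wide neighborhoods, and Section 6 the infeasible start. We report no numerical experiments.

**Notation.** Let $E$ be a finite-dimensional space with dual $E^*$. A cone $K\subset E$ is *normal* if it is closed, convex, pointed and has interior points. Its dual cone is $K^*$. A *$\nu$-normal barrier* is a self-concordant barrier $F$ for $K$ with $F(\tau x)=F(x)-\nu\ln\tau$. Here $\nu\ge1$. For $x\in\operatorname{int}K$ put
$$\|h\|_x=\langle\nabla^2F(x)h,h\rangle^{1/2},\qquad \|p\|_x^*=\langle p,[\nabla^2F(x)]^{-1}p\rangle^{1/2}.$$
We use the following standard facts [14, 10]:
$$\langle-\nabla F(x),x\rangle=\nu,\qquad \|x\|_x=\|\nabla F(x)\|_x^*=\sqrt\nu, \tag{1.2}$$
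$$\|h\|_x<1\ \Rightarrow\ x+h\in\operatorname{int}K, \tag{1.3}$$
$$\|u\|_x\le\langle-\nabla F(x),u\rangle,\qquad u\in K. \tag{1.4}$$
They imply that $-\nabla F(x)\in\operatorname{int}K^*$, and that
$$\langle-\nabla F(x),u\rangle\,x-u\in K\quad(u\in K),\qquad p-\|p\|_x^*\nabla F(x)\in K^*\quad(p\in E^*). \tag{1.5}$$
Finally, if $r=\|h\|_x<1$, then
$$(1-r)^2\nabla^2F(x)\preceq\nabla^2F(x+h)\preceq(1-r)^{-2}\nabla^2F(x), \tag{1.6}$$
$$\|\nabla F(x+h)-\nabla F(x)-\nabla^2F(x)h\|_x^*\le\tfrac{r^2}{1-r}. \tag{1.7}$$

## 2 Potential function for asymmetric barriers

Consider the primal-dual pair of problems
$$\min_x\{\langle c,x\rangle:\ Ax=b,\ x\in K\},\qquad \max_{s,y}\{\langle b,y\rangle:\ s+A^*y=c,\ s\in K^*\}. \tag{2.1}$$
We work in a slightly more general setting. Let $\mathcal M\subset E\times E^*$ be an affine set whose parallel subspace $\mathcal L$ satisfies
$$\langle d,h\rangle\ge0\quad\forall\,(h,d)\in\mathcal L,\qquad \dim\mathcal L=\dim E. \tag{2.2}$$
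A pair $(x,s)\in\mathcal M$ is *feasible* if it lies in $K\times K^*$, and *strictly feasible* if it lies in the interior of this cone. We look for a feasible pair with a small gap $\langle s,x\rangle$. For (2.1) we have $\mathcal L=\ker A\times\operatorname{range}A^*$. Convex quadratic objectives and monotone linear complementarity problems are also covered.

Let $T:E\to E^*$ be positive definite. By the first condition in (2.2), the map $(h,d)\mapsto d+Th$ is injective on $\mathcal L$. Hence the second condition holds if and only if the system
$$(h,d)\in\mathcal L,\qquad d+Th=p \tag{2.3}$$
is solvable for all $p\in E^*$. This is the usual linear system of IPM. Solving it for a new $T$ costs one *factorization*. Each further right-hand side costs one *back-substitution*.

Let us first see why we abandon potentials of the form $\rho\ln\langle s,x\rangle+F_P(x)+F_D(s)$. Take $K=R^n_+$, $F_P(x)=-2\sum\ln x^{(i)}$ and $F_D(s)=-\sum\ln s^{(i)}$. Let $\mathbf 1$ be the vector of ones. On $\mathcal M=\{s=\mathbf 1\}$, such a potential stays bounded below as the gap vanishes, unless $\rho>2n$. But then, on $\mathcal M=\{x=\mathbf 1\}$, it drops by more than $n\ln\frac1\epsilon$ between $s=\mathbf 1$ and $s=\epsilon\mathbf 1$. Thus a constant decrease per iteration cannot certify the square-root bound for any $\rho$.

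Let $F=F_P$ be a normal barrier for $K$ with parameter $\nu=\nu_P$. Fix $q\ge2$. For $x\in\operatorname{int}K$ and $s\in\operatorname{int}K^*$, define
$$\begin{gathered}\lambda(x,s)=\max\{\lambda:\ s+\lambda\nabla F(x)\in K^*\},\qquad \gamma(x,s)=\frac{\nu\lambda(x,s)}{\langle s,x\rangle},\\ \varphi(x,s)=q\ln\langle s,x\rangle-\ln\lambda(x,s).\end{gathered} \tag{2.4}$$
Multiplying the inclusion by $x$, we get $0<\gamma(x,s)\le1$. Equality holds exactly when $s$ is a multiple of $-\nabla F(x)$. Therefore
$$\varphi(x,s)=(q-1)\ln\langle s,x\rangle+\ln\tfrac{\nu}{\gamma(x,s)}\ \ge\ (q-1)\ln\langle s,x\rangle+\ln\nu. \tag{2.5}$$

If a $\nu_D$-normal barrier $F_D$ for $K^*$ is available, we write $\lambda_P=\lambda$ and put
$$\lambda_D(x,s)=\max\{\lambda:\ x+\lambda\nabla F_D(s)\in K\},\qquad \pi(x,s)=\langle\nabla F_P(x),\nabla F_D(s)\rangle.$$
We compare these quantities with one that involves no barrier:
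$$\lambda_K(x,s)=\inf\left\{\frac{\langle s,u\rangle\langle p,x\rangle}{\langle p,u\rangle}:\ u\in K,\ p\in K^*,\ \langle p,u\rangle>0\right\}.$$

**Lemma 1** *On $\operatorname{int}K\times\operatorname{int}K^*$ we have*
$$\lambda_P\le\lambda_K\le\nu_P\lambda_P,\qquad \lambda_D\le\lambda_K\le\nu_D\lambda_D,\qquad \tfrac1\pi\le\lambda_P\le\tfrac{\nu_D}{\pi}. \tag{2.6}$$

**Proof:**
The value $\lambda_P$ is the minimum of $\langle s,u\rangle/\langle-\nabla F_P(x),u\rangle$ over nonzero $u\in K$. Taking $p=-\nabla F_P(x)$ in the definition of $\lambda_K$, we get $\lambda_K\le\nu_P\lambda_P$. By (1.5), for all $u\in K$ and $p\in K^*$,
$$\langle p,u\rangle\le\langle-\nabla F_P(x),u\rangle\langle p,x\rangle.$$
Hence $\lambda_K\ge\lambda_P$. The bounds for $\lambda_D$ follow by exchanging the two cones.

The first inclusion in (1.5), written for $F_D$ at $s$ with $u=-\nabla F_P(x)$, reads $\pi s+\nabla F_P(x)\in K^*$. Thus $\lambda_P\ge1/\pi$. Finally, multiplying $s+\lambda_P\nabla F_P(x)\in K^*$ by $-\nabla F_D(s)\in K$, we obtain $\nu_D-\lambda_P\pi\ge0$. □

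So the potentials generated by $F_P$ and $F_D$ differ everywhere by at most $\ln\max\{\nu_P,\nu_D\}$. Lemma 1 also controls $\varphi$ along steps of any length, with no assumption on the behavior of the Hessian outside the Dikin ellipsoid.

**Theorem 1** *Let $(x,s)$ be strictly feasible. Let $(\bar x,\bar s)$ be any feasible pair with $\langle\bar s,\bar x\rangle\le\theta\langle s,x\rangle$, where $0<\theta<1$. Then the pair $(x',s')=\theta(x,s)+(1-\theta)(\bar x,\bar s)$ is strictly feasible, and*
$$\varphi(x',s')\le\varphi(x,s)-(q-2)\ln\tfrac1\theta+\ln(2^q\nu). \tag{2.7}$$

**Proof:**
By (2.2), the gap is convex on $\mathcal M$. Hence $\langle s',x'\rangle\le2\theta\langle s,x\rangle$. Since $x'-\theta x\in K$ and $s'-\theta s\in K^*$, the new pair is strictly feasible and $\lambda_K(x',s')\ge\theta^2\lambda_K(x,s)$. In view of (2.6), $\lambda(x',s')\ge\theta^2\lambda(x,s)/\nu$. It remains to substitute these bounds in (2.4). □

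The potential (1.1) is much more restrictive. Consider a step in $R^n_+$ from a central pair to a pair in which half of the products $x^{(i)}s^{(i)}$ equal $\frac12$ of their average and the others equal $\frac32$ of it. The function (1.1) accepts this step only if the gap is multiplied by $(3/4)^{\sqrt n/2}$ or less. For $\varphi$, the factor $\frac12$ is enough.

## 3 Cone-preserving scaling

We describe a dual point by a decomposition
$$s=z+\lambda\,(e-\nabla F(x)),\qquad \lambda>0,\quad z\in K^*,\quad \|e\|_x^*\le\tfrac1{10}. \tag{3.1}$$
We call $(\lambda,z,e)$ a *certificate* of the pair $(x,s)$. It is *exact* if $e=0$. Each $\lambda\in(0,\lambda(x,s)]$ generates an exact certificate, with $z=s+\lambda\nabla F(x)$. To a certificate we attach the numbers
$$\zeta=\langle z,x\rangle,\qquad g=\nu\lambda+\zeta,\qquad \hat\gamma=\frac{\nu\lambda}{g}\in(0,1],\qquad \hat\varphi=q\ln g-\ln\lambda.$$
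For the exact certificate with $\lambda=\lambda(x,s)$, the last three numbers are $\langle s,x\rangle$, $\gamma(x,s)$ and $\varphi(x,s)$.

**Lemma 2** *Let $x\in\operatorname{int}K$, let (3.1) hold, and put $\delta=\|e\|_x^*$. Then $s\in\operatorname{int}K^*$, and*
$$\lambda(x,s)\ge(1-\delta)\lambda,\qquad \langle s,x\rangle\le(1+\delta)g,\qquad \varphi(x,s)\le\hat\varphi+2q\delta. \tag{3.2}$$

**Proof:**
By (1.5),
$$s+(1-\delta)\lambda\nabla F(x)=z+\lambda(e-\delta\nabla F(x))\in K^*.$$
This proves that $s\in\operatorname{int}K^*$ and gives the first inequality. Next,
$$\langle s,x\rangle=g+\lambda\langle e,x\rangle\le g+\lambda\delta\sqrt\nu\le(1+\delta)g.$$
Therefore $\varphi(x,s)-\hat\varphi\le q\delta+\frac{\delta}{1-\delta}\le2q\delta$. □

Given a certificate, choose a self-adjoint operator $Z:E\to E^*$ such that
$$Z\succeq0,\qquad Zx=z,\qquad Z(K)\subseteq K^*, \tag{3.3}$$
and define
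$$T=\lambda\nabla^2F(x)+Z.$$
Such an operator always exists. We can take $Z=0$ if $z=0$, and otherwise
$$Zh=\frac{\langle z,h\rangle}{\langle z,x\rangle}\,z. \tag{3.4}$$

For an exact certificate, this choice has a simple meaning. At the point $x$, the function $\lambda F(\cdot)-\zeta\ln\langle z,\cdot\rangle$ has gradient $-s$ and Hessian $T$. Thus *every interior pair becomes central after adding one weighted logarithm to the barrier*.

If $K$ is a direct product, we can also apply (3.4) to each block separately. For $R^n_+$ with the standard barrier and an exact certificate, this gives the classical scaling $T=\operatorname{diag}(s^{(i)}/x^{(i)})$.

**Lemma 3** *Let $(h,d)\in\mathcal L$ and $d+Th=\lambda p-\alpha z$. Then*
$$\|h\|_x^2\le(\|p\|_x^*)^2+\alpha^2\zeta/\lambda.$$

**Proof:**
Note that $|\langle z,h\rangle|=|\langle Zx,h\rangle|\le\zeta^{1/2}\langle Zh,h\rangle^{1/2}$. Since $\langle d,h\rangle\ge0$, we have
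$$\begin{aligned}\langle Th,h\rangle&\le\lambda\|p\|_x^*\|h\|_x+|\alpha|\zeta^{1/2}\langle Zh,h\rangle^{1/2}\\ &\le\left[\lambda(\|p\|_x^*)^2+\alpha^2\zeta\right]^{1/2}\langle Th,h\rangle^{1/2}.\end{aligned}$$
It remains to use $\lambda\|h\|_x^2\le\langle Th,h\rangle$. □

Our step has two parameters. The parameter $\alpha$ reduces $\zeta$, and $\beta$ changes $\lambda$. We call them *admissible* if
$$0\le\alpha\le\tfrac12,\qquad \nu\beta^2+\alpha^2\zeta/\lambda\le\tfrac1{100}. \tag{3.5}$$
In particular, $|\beta|\le\frac1{10}$. The *basic step* solves the system
$$(h,d)\in\mathcal L,\qquad d+Th=-\beta\lambda\nabla F(x)-\alpha z-\lambda e, \tag{3.6}$$
and sets
$$x_+=x+h,\quad s_+=s+d,\quad \lambda_+=(1+\beta)\lambda,\quad z_+=Z\big((1-\alpha)x-h\big). \tag{3.7}$$
The vector $e_+$ is defined by the equation in (3.1), written for the new pair.

**Lemma 4** *Let $(x,s)$ be a strictly feasible pair with a certificate, and let $\alpha,\beta$ be admissible. Then $(x_+,s_+)$ is strictly feasible, $(\lambda_+,z_+,e_+)$ is its certificate, and*
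$$\zeta_+=\langle z_+,x_+\rangle\le\left(1-\tfrac\alpha2\right)^2\zeta. \tag{3.8}$$

**Proof:**
Apply Lemma 3 separately to $-\beta\lambda\nabla F(x)-\alpha z$ and to $-\lambda e$. By linearity, (1.2) and (3.5), we get
$$r=\|h\|_x\le\tfrac1{10}+\|e\|_x^*\le\tfrac15.$$
By (1.3), $x_+\in\operatorname{int}K$ and $(1-\alpha)x-h\in K$. Hence $z_+\in K^*$ by (3.3).

Put $u=(1-\frac\alpha2)x$ and $v=h+\frac\alpha2x$. Then
$$\zeta_+=\langle Z(u-v),u+v\rangle=\langle Zu,u\rangle-\langle Zv,v\rangle\le\left(1-\tfrac\alpha2\right)^2\zeta.$$

It remains to estimate $e_+$. From (3.1) and (3.6),
$$s_+=z_+-\lambda_+\nabla F(x)-\lambda\nabla^2F(x)h.$$
Consequently $(1+\beta)e_+=R(h)$, where
$$R(h)\stackrel{\rm def}{=}(1+\beta)\left[\nabla F(x+h)-\nabla F(x)\right]-\nabla^2F(x)h. \tag{3.9}$$
By (1.7),
$$\|R(h)\|_x^*\le(1+\beta)\tfrac{r^2}{1-r}+|\beta|r. \tag{3.10}$$
Using (1.6), we conclude that
$$\|e_+\|_{x_+}^*\le\left(\tfrac r{1-r}\right)^2+\tfrac{|\beta|}{1+\beta}\cdot\tfrac r{1-r}\le\tfrac1{16}+\tfrac1{36}<\tfrac1{10}.$$
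Finally, $s_+\in\operatorname{int}K^*$ by Lemma 2. □

The error $e_+$ can be made small without changing the operator $T$. Assume that $e=0$. Put $h_0=0$, and for $j=0,\dots,J-1$ solve
$$(h_{j+1},d_{j+1})\in\mathcal L,\qquad d_{j+1}+Th_{j+1}=-\beta\lambda\nabla F(x)-\alpha z-\lambda R(h_j). \tag{3.11}$$
The *refined step* is given by (3.7) with $(h,d)=(h_J,d_J)$.

**Lemma 5** *Under the conditions of Lemma 4, let $e=0$ and $J\ge1$. Then all conclusions of that lemma hold for the refined step, and $\|e_+\|^*_{x_+}\le0.13\cdot2^{-J}$.*

**Proof:**
On the ball $\|h\|_x\le\frac17$, inequality (3.10) gives $\|R(h)\|_x^*\le\frac{1.1}{42}+\frac1{70}<\frac3{70}$. By Lemma 3,
$$\|h_{j+1}\|_x\le\tfrac1{10}+\|R(h_j)\|_x^*.$$
So all $h_j$ stay in this ball.

The derivative of $R$ is $(1+\beta)\nabla^2F(x+h)-\nabla^2F(x)$. By (1.6), on the ball its eigenvalues with respect to $\nabla^2F(x)$ lie between
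$$0.9\cdot\tfrac{36}{49}-1>-\tfrac12\qquad\text{and}\qquad 1.1\cdot\tfrac{49}{36}-1<\tfrac12.$$
Applying Lemma 3 to the difference of two consecutive systems, we obtain
$$\|h_{j+1}-h_j\|_x\le\|R(h_j)-R(h_{j-1})\|_x^*\le\tfrac12\|h_j-h_{j-1}\|_x.$$
Since $\|h_1\|_x\le\frac1{10}$, it follows that $\|R(h_J)-R(h_{J-1})\|_x^*\le\frac1{10}2^{-J}$.

The computation leading to (3.9) now gives $(1+\beta)e_+=R(h_J)-R(h_{J-1})$. Hence
$$\|e_+\|_{x_+}^*\le\tfrac{10}9\cdot\tfrac76\cdot\tfrac1{10}2^{-J}\le0.13\cdot2^{-J}.$$
The other parts of the proof of Lemma 4 used only the bound $\|h\|_x\le\frac15$. □

## 4 Feasible-start potential-reduction IPM

Given a certificate, define $N>0$ by
$$N^2=(1-q\hat\gamma)^2+q^2\hat\gamma(1-\hat\gamma)=1+q(q-2)\hat\gamma.$$
Since $q\ge2$, we have $N\ge1$ for all values of $\hat\gamma$. This is why the rate below does not depend on centrality. We choose
$$t=\frac1{10N\sqrt\nu},\qquad \alpha=tq\hat\gamma,\qquad \beta=t(1-q\hat\gamma). \tag{4.1}$$
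For an exact certificate, the right-hand side of (3.6) is then
$$-\alpha\left[s+\tfrac\mu q\nabla F(x)\right],\qquad \mu=\tfrac1\nu\langle s,x\rangle.$$
So we move along the familiar large-update direction with centering parameter $1/q$.

**Lemma 6** *The parameters (4.1) are admissible. For both the basic and the refined step,*
$$\hat\varphi_+\le\hat\varphi-\frac{0.09}{\sqrt\nu}. \tag{4.2}$$

**Proof:**
Since $\zeta/\lambda=\nu(1-\hat\gamma)/\hat\gamma$, we have
$$\nu\beta^2+\alpha^2\zeta/\lambda=\nu t^2N^2=\tfrac1{100}.$$
Also $t\le\frac1{10}$ and $0\le\alpha=t-\beta\le\frac15$. Thus (3.5) holds.

By (3.7) and (3.8),
$$\frac{g_+}{g}\le1+\hat\gamma\beta-(1-\hat\gamma)\alpha\left(1-\tfrac\alpha4\right).$$
We use the inequalities $\ln(1+\xi)\le\xi$ and $-\ln(1+\beta)\le-\beta+\beta^2$, the second being valid for $|\beta|\le\frac12$. They give
$$\begin{aligned}\hat\varphi_+-\hat\varphi&\le-(1-q\hat\gamma)\beta+\beta^2-q(1-\hat\gamma)\alpha\left(1-\tfrac\alpha4\right)\\ &=-t(1-t)(1-q\hat\gamma)^2-t\left(1-\tfrac\alpha4\right)q^2\hat\gamma(1-\hat\gamma)\\ &\le-0.9\,tN^2=-\frac{0.09N}{\sqrt\nu}.\end{aligned}$$
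It remains to recall that $N\ge1$. □

We can now prove the main result.

**Theorem 2** *Let $F$ be a $\nu$-normal barrier for a normal cone $K$, let $\mathcal M$ satisfy (2.2), and let $q\ge2$. From any strictly feasible pair $(x,s)$ we can compute a strictly feasible pair $(x_+,s_+)$ with*
$$\varphi(x_+,s_+)\le\varphi(x,s)-\frac1{20\sqrt\nu}. \tag{4.3}$$
*This requires the value $\lambda(x,s)$, one Hessian of $F$, one factorization, and $J=\lceil\log_2(7q\sqrt\nu)\rceil$ gradients and back-substitutions.*

*Every sequence of strictly feasible pairs whose consecutive terms satisfy (4.3) has $\langle s_k,x_k\rangle\le\epsilon\langle s_0,x_0\rangle$ for all*
$$k\ge20\sqrt\nu\left[(q-1)\ln\tfrac1\epsilon+\ln\tfrac1{\gamma(x_0,s_0)}\right]. \tag{4.4}$$

**Proof:**
Take the exact certificate with $\lambda=\lambda(x,s)$, so that $\hat\varphi=\varphi(x,s)$. Make the refined step with parameters (4.1). By Lemmas 2, 5 and 6,
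$$\varphi(x_+,s_+)\le\hat\varphi_++0.26\,q\,2^{-J}\le\varphi(x,s)-\frac{0.09}{\sqrt\nu}+\frac{0.04}{\sqrt\nu}.$$
The bound (4.4) follows from (2.5). □

Thus the point $(x_+,s_+)$ may be replaced by any strictly feasible pair with a smaller potential. No neighborhood has to be respected.

When both barriers are available, they can be used on equal terms. Let $K=K_1\times\dots\times K_m$, $m\ge1$. Suppose that $K_i$ and $K_i^*$ have independent normal barriers with parameters $\nu_{P,i}$ and $\nu_{D,i}$. Denote by $\lambda_{P,i}$ and $\lambda_{D,i}$ the results of the two ratio tests in block $i$. Put
$$\begin{gathered}\lambda_{PD}=\min_i\max\{\lambda_{P,i},\lambda_{D,i}\},\qquad \varphi_{PD}(x,s)=q\ln\langle s,x\rangle-\ln\lambda_{PD}(x,s),\\ \overline\nu=\sum_i\max\{\nu_{P,i},\nu_{D,i}\},\qquad \underline\nu=\sum_i\min\{\nu_{P,i},\nu_{D,i}\}.\end{gathered}$$
This potential does not change when the primal and the dual problems are exchanged.

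**Corollary 1** *From any strictly feasible pair, $\varphi_{PD}$ can be decreased by $1/(20\sqrt{\overline\nu})$ with one factorization and at most $\lceil\log_2(7q\sqrt{\overline\nu})\rceil$ back-substitutions. After $k$ such iterations the gap is reduced by a factor $\epsilon$, provided that*
$$k\ge20\sqrt{\overline\nu}\left[(q-1)\ln\tfrac1\epsilon+\ln\tfrac{\langle s_0,x_0\rangle}{\underline\nu\,\lambda_{PD}(x_0,s_0)}\right].$$

**Proof:**
For a set $I$ of blocks, exchange $x_i$ with $s_i$ and $K_i$ with $K_i^*$ for all $i\in I$. In these blocks use the dual barriers. The exchange preserves the gap and the conditions (2.2). We obtain a problem of the same type, with barrier parameter $\nu_I\in[\underline\nu,\overline\nu]$ and with a potential $\varphi_I$ of the form (2.4).

By construction, $\varphi_{PD}=\min_I\varphi_I$. The minimum is attained at $I=\{i:\lambda_{D,i}>\lambda_{P,i}\}$. Applying Theorem 2 with this $I$, we get the required decrease. The iteration bound follows since, by (2.5), $\varphi_{PD}\ge(q-1)\ln\langle s,x\rangle+\ln\underline\nu$. □

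The refinement (3.11) can be dropped if we keep the certificate from one iteration to the next.

> **Method (4.5).**
>
> 1. Choose a strictly feasible pair $(x_0,s_0)$. Take its exact certificate with $\lambda_0=\lambda(x_0,s_0)$.
> 2. For $k\ge0$ iterate:
>
>    a) Make the basic step (3.6), (3.7) with parameters (4.1).
>
>    b) Optionally, replace the result by any strictly feasible pair with a certificate whose value $\hat\varphi$ is not larger.

**Theorem 3** *Under the assumptions of Theorem 2, Step 2a of method (4.5) solves one linear system, and for all $k\ge0$*
$$\varphi(x_k,s_k)\le\varphi(x_0,s_0)-\frac{0.09\,k}{\sqrt\nu}+\frac q5. \tag{4.6}$$
*Moreover, $\langle s_k,x_k\rangle\le\epsilon\langle s_0,x_0\rangle$ for all*
$$k\ge12\sqrt\nu\left[(q-1)\ln\tfrac{1.1}\epsilon+\ln\tfrac1{\gamma(x_0,s_0)}\right]. \tag{4.7}$$

**Proof:**
By Lemmas 4 and 6, the method is well defined and $\hat\varphi_k\le\hat\varphi_0-0.09k/\sqrt\nu$. Since $\hat\varphi_0=\varphi(x_0,s_0)$, Lemma 2 gives (4.6). Further, $\hat\varphi=(q-1)\ln g+\ln(\nu/\hat\gamma)$ and $\hat\gamma\le1$. Therefore
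$$(q-1)\ln\frac{g_k}{g_0}\le\ln\frac1{\hat\gamma_0}-\frac{0.09\,k}{\sqrt\nu}.$$
It remains to note that $g_0=\langle s_0,x_0\rangle$ and $\langle s_k,x_k\rangle\le1.1\,g_k$. □

Method (4.5) does not need accurate ratio tests, since any positive lower bound for $\lambda(x,s)$ generates a certificate. By Lemma 1, an independent dual barrier supplies such a bound in closed form:
$$\lambda=\frac1{\langle\nabla F_P(x),\nabla F_D(s)\rangle}.$$
The value of this certificate exceeds $\varphi(x,s)$ by at most $\ln\nu_D$. If it is used at the starting point, the bound (4.7) grows by at most $12\sqrt\nu\ln\nu_D$.

For fixed $q$, both terms in (4.7) have the correct order when Step 2b is not used. This follows from a distance argument in the spirit of [16]. Consider the problem
$$\min\Big\{\sum_{i=1}^m v^{(i)}:\ u+v=\mathbf 1,\ (u,v)\in R^{2m}_+\Big\}$$
with the standard barrier, so that $\nu=2m$. Start from $u=\delta\mathbf 1$ and $y=-\mathbf 1$, where $0<\delta\le\frac12$. Then $\delta\le\gamma(x_0,s_0)\le2\delta$, and the gap is at most $2m$.

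After the gap is reduced by a factor $\epsilon\le\frac18$, at least $m/2$ indices have $v^{(i)}\le4\epsilon$ and $u^{(i)}\ge\frac12$. A step with $\|h\|_x\le\frac12$ moves the vector of logarithms of the coordinates by at most one in the Euclidean norm. So the number of such steps is at least $\frac12\sqrt\nu\,\max\{\ln\frac1{2\delta},\ln\frac1{8\epsilon}\}$.

## 5 Path-following IPM in a wide neighborhood

For $\bar\gamma\in(0,1]$, let $\mathcal N(\bar\gamma)$ be the set of strictly feasible pairs with
$$s+\bar\gamma\mu\nabla F(x)\in K^*,\qquad \mu=\tfrac1\nu\langle s,x\rangle.$$
For Linear Programming this is the usual wide neighborhood $\{x^{(i)}s^{(i)}\ge\bar\gamma\mu\ \ \forall i\}$.

For a product of cones with barriers $F_i$ and parameters $\nu_i$, these sets contain the blockwise neighborhoods of the kind used in nonsymmetric solvers [4, 5]. Indeed, let $0<\eta<1$.

- If $\|s_i/\mu+\nabla F_i(x_i)\|^*_{x_i}\le\eta$ for all $i$, then the pair is in $\mathcal N(1-\eta)$ by (1.5).
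- If $\eta\mu\langle\nabla F_i(x_i),\nabla F_i^*(s_i)\rangle\le\nu_i$ for all $i$, then it is in $\mathcal N(\eta/\max_i\nu_i)$ by Lemma 1.

> **Method (5.1).**
>
> 1. Choose $(x_0,s_0)\in\mathcal N(\bar\gamma)$. Take its exact certificate with $\lambda_0=\bar\gamma\mu_0$. Set $\alpha=\frac1{10}\sqrt{\bar\gamma/\nu}$ and $\beta=(1-\frac\alpha2)^2-1$.
> 2. For $k\ge0$ iterate:
>
>    a) Make the basic step (3.6), (3.7), and compute $g_+$.
>
>    b) Optionally, move to any pair in $\mathcal N(\bar\gamma)$ with gap at most $g_+$. Take its exact certificate with $\lambda=\bar\gamma\mu$.

A trial pair in Step 2b is checked by one gradient and one membership test in each of the cones $K$ and $K^*$.

**Theorem 4** *Let $F$ be a $\nu$-normal barrier for a normal cone $K$, and let $\mathcal M$ satisfy (2.2). Then all iterates of method (5.1) belong to $\mathcal N(0.8\bar\gamma)$, and*
$$\langle s_k,x_k\rangle\le1.1\,\exp\left\{-\tfrac k{10}\sqrt{\bar\gamma/\nu}\right\}\langle s_0,x_0\rangle. \tag{5.2}$$

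**Proof:**
We show by induction that $\hat\gamma\ge\bar\gamma$. This is true at the start and after every move in Step 2b. Suppose that it holds before Step 2a. Since $|\beta|\le\alpha\le\frac1{10}$, we have
$$\nu\beta^2+\alpha^2\zeta/\lambda\le\alpha^2g/\lambda=\alpha^2\nu/\hat\gamma\le\tfrac1{100}.$$
So the parameters are admissible. By Lemma 4, $\lambda_+=(1+\beta)\lambda$ and $g_+\le(1+\beta)g$. Hence $\hat\gamma_+\ge\hat\gamma$ and $g_+\le e^{-\alpha}g$. Step 2b does not increase $g$. Both statements now follow from Lemma 2, since $0.9/1.1>0.8$. □

## 6 Infeasible-start potential-reduction IPM

We return to problem (2.1), with no assumption of strict feasibility, and use the self-dual embedding of Ye, Todd and Mizuno [23]. Choose *arbitrary* $x_0\in\operatorname{int}K$, $s_0\in\operatorname{int}K^*$ and $y_0$. Put $\mu_0=\frac1\nu\langle s_0,x_0\rangle$ and
$$r_P=Ax_0-b,\qquad r_D=s_0+A^*y_0-c,\qquad r_G=\langle c,x_0\rangle-\langle b,y_0\rangle+\mu_0.$$
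For $w=(x,\tau,y,\theta)$, define the linear expressions
$$\begin{aligned}s&=\tau c-A^*y+\theta r_D,&\qquad \varkappa&=\langle b,y\rangle-\langle c,x\rangle+\theta r_G,\\ \xi&=Ax-\tau b-\theta r_P,&\qquad \ell&=\langle r_D,x\rangle+r_G\tau-\langle r_P,y\rangle.\end{aligned} \tag{6.1}$$
Direct substitution shows that the operator $Sw=(s,\varkappa,\xi,-\ell)$ satisfies $\langle Sw,w\rangle=0$. So it is skew-symmetric. For any two points with $\xi=\xi'=0$, this gives
$$\langle s,x'\rangle+\langle s',x\rangle+\varkappa\tau'+\varkappa'\tau=\theta\ell'+\theta'\ell. \tag{6.2}$$
At $w_0=(x_0,1,y_0,1)$ we have $s=s_0$, $\varkappa=\mu_0$ and $\xi=0$. By (6.2), $\ell=g_0\stackrel{\rm def}{=}(\nu+1)\mu_0$ at this point.

Let $\mathcal M$ be the set of pairs $((x,\tau),(s,\varkappa))$ generated by all $w$ with $\xi=0$ and $\ell=g_0$. On this set,
$$\langle s,x\rangle+\varkappa\tau=\theta g_0. \tag{6.3}$$

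Let us check (2.2). The directions of $\mathcal M$ correspond to $\xi=0$ and $\ell=0$, so $\langle d,h\rangle=0$ by (6.2). System (2.3) takes the form
$$(S+\operatorname{diag}(T,0))\Delta w=(p,0).$$
Since $S$ is skew-symmetric and $T\succ0$, every vector in the kernel of the adjoint operator has zero $(x,\tau)$-part. Such a vector is orthogonal to $(p,0)$. Hence the system is solvable for every $p$.

Thus we can run method (4.5) from $w_0$, using the cone $K\times R_+$ and the barrier $F(x)-\ln\tau$.

**Theorem 5** *Apply method (4.5) with $q=2$ to this embedding, and put*
$$\delta_k=\frac{3}{2\lambda(x_0,s_0)}\exp\left\{-\frac{0.09\,k}{\sqrt{\nu+1}}\right\}.$$

*1. Suppose that (2.1) has an optimal solution $(x^*,s^*,y^*)$ with zero duality gap. Let $\Omega=\langle s_0,x^*\rangle+\langle s^*,x_0\rangle+\mu_0$. Then the point $(\tilde x,\tilde s,\tilde y)=(x_k,s_k,y_k)/\tau_k$ has $\tilde x\in\operatorname{int}K$ and $\tilde s\in\operatorname{int}K^*$, and*
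$$A\tilde x-b=\sigma r_P,\qquad \tilde s+A^*\tilde y-c=\sigma r_D,\qquad |\langle c,\tilde x\rangle-\langle b,\tilde y\rangle|\le\sigma(|r_G|+\Omega),$$
*where $0<\sigma=\theta_k/\tau_k\le\Omega\delta_k$.*

*2. Suppose that there is an improving ray, that is, a point with $x^*\in K$, $s^*\in K^*$ and*
$$Ax^*=0,\qquad s^*+A^*y^*=0,\qquad \langle b,y^*\rangle-\langle c,x^*\rangle=1.$$
*Let $\Omega=\langle s_0,x^*\rangle+\langle s^*,x_0\rangle+1$. Then the point $(\tilde x,\tilde s,\tilde y)=(x_k,s_k,y_k)/\varkappa_k$ has $\tilde x\in\operatorname{int}K$ and $\tilde s\in\operatorname{int}K^*$, and*
$$A\tilde x=\sigma'b+\sigma r_P,\qquad \tilde s+A^*\tilde y=\sigma'c+\sigma r_D,\qquad \langle b,\tilde y\rangle-\langle c,\tilde x\rangle=1-\sigma r_G,$$
*where $0<\sigma=\theta_k/\varkappa_k\le\Omega\delta_k$ and $0<\sigma'=\tau_k/\varkappa_k\le\Omega\sigma$.*

**Proof:**
Denote by $\bar\lambda_k$ the result of the ratio test (2.4) for the embedded problem at iteration $k$. Its last block gives $\bar\lambda_k\le\tau_k\varkappa_k$. Since $\lambda(x_0,s_0)\le\mu_0$, we have $\bar\lambda_0=\lambda(x_0,s_0)$. By (6.3), $\theta_k>0$ and the potential equals $\ln(\theta_k^2g_0^2/\bar\lambda_k)$. As $e^{2/5}<\frac32$, inequality (4.6) yields
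$$\frac{\theta_k^2}{\tau_k\varkappa_k}\le\delta_k. \tag{6.4}$$

In the first case, take $w'=(x^*,1,y^*,0)$. For this point $s'=s^*$, $\varkappa'=0$ and $\xi'=0$. Identity (6.2) with $w=w_0$ gives $\ell'=\Omega$. With $w=w_k$ it gives
$$\langle s_k,x^*\rangle+\langle s^*,x_k\rangle+\varkappa_k=\theta_k\Omega.$$
Hence $\varkappa_k\le\theta_k\Omega$, and (6.4) implies $\theta_k/\tau_k\le\Omega\delta_k$. It remains to divide the equations (6.1) by $\tau_k$.

In the second case, take $w'=(x^*,0,y^*,0)$. Now $s'=s^*$, $\varkappa'=1$ and $\xi'=0$. The same two applications of (6.2) give $\ell'=\Omega$ and $\tau_k\le\theta_k\Omega$. By (6.4), $\theta_k/\varkappa_k\le\Omega\delta_k$. It remains to divide (6.1) by $\varkappa_k$. □

In both cases we get $\sigma\le\epsilon$ as soon as
$$k\ge12\sqrt{\nu+1}\,\ln\frac{3\Omega}{2\epsilon\,\lambda(x_0,s_0)}.$$
The method needs to know neither $\Omega$ nor which case occurs. The theorem makes no claim when there is neither an optimal pair with zero gap nor an improving ray.

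## References

[1] W. Ai, S. Zhang. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM Journal on Optimization*, **16**, 400–417 (2005).

[2] R. Badenbroek, J. Dahl. An algorithm for nonsymmetric conic optimization inspired by MOSEK. *Optimization Methods and Software*, **37** (2022).

[3] C. B. Chua. A T-algebraic approach to primal-dual interior-point algorithms. *SIAM Journal on Optimization*, **20**, 503–523 (2009).

[4] C. Coey, L. Kapelevich, J. P. Vielma. Performance enhancements for a generic conic interior point algorithm. *Mathematical Programming Computation*, **15**, 53–101 (2023).

[5] J. Dahl, E. D. Andersen. A primal-dual interior-point algorithm for nonsymmetric exponential-cone optimization. *Mathematical Programming*, **194**, 341–370 (2022).

[6] J. Dahl, L. Tunçel, L. Vandenberghe. New complexity bounds for primal-dual interior-point algorithms in conic optimization. arXiv:2509.10263 (2025).

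[7] P.-F. Hung, Y. Ye. An asymptotical $O(\sqrt nL)$-iteration path-following linear programming algorithm that uses wide neighborhoods. *SIAM Journal on Optimization*, **6**, 570–586 (1996).

[8] Y. Li, T. Terlaky. A new class of large neighborhood path-following interior point algorithms for semidefinite optimization with $O(\sqrt n\log\frac{\mathrm{Tr}(X^0S^0)}{\epsilon})$ iteration complexity. *SIAM Journal on Optimization*, **20**, 2853–2875 (2010).

[9] Yu. Nesterov. Long-step strategies in interior-point primal-dual methods. *Mathematical Programming*, **76**, 47–94 (1996).

[10] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, Boston, 2004.

[11] Yu. Nesterov. Primal-dual interior-point methods with asymmetric barriers. CORE Discussion Paper 2008/57 (2008).

[12] Yu. Nesterov. Towards non-symmetric conic optimization. *Optimization Methods and Software*, **27**, 893–917 (2012).

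[13] Yu. Nesterov. Asymmetric long-step primal-dual interior-point methods with dual centering. arXiv:2503.10155 (2025).

[14] Yu. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[15] Yu. Nesterov, M. J. Todd. Primal-dual interior-point methods for self-scaled cones. *SIAM Journal on Optimization*, **8**, 324–364 (1998).

[16] Yu. Nesterov, M. J. Todd. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Foundations of Computational Mathematics*, **2**, 333–361 (2002).

[17] D. Papp, S. Yıldız. On "A homogeneous interior-point algorithm for non-symmetric convex conic optimization". arXiv:1712.00492 (2017).

[18] A. Skajaa, Y. Ye. A homogeneous interior-point algorithm for nonsymmetric convex conic optimization. *Mathematical Programming*, **150**, 391–422 (2015).

[19] M. J. Todd, Y. Ye. A centered projective algorithm for linear programming. *Mathematics of Operations Research*, **15**, 508–529 (1990).

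[20] L. Tunçel. On the convergence of primal-dual interior-point methods with wide neighborhoods. *Computational Optimization and Applications*, **4**, 139–158 (1995).

[21] L. Tunçel. Generalization of primal-dual interior-point methods to convex optimization problems in conic form. *Foundations of Computational Mathematics*, **1**, 229–254 (2001).

[22] Y. Ye. An $O(n^3L)$ potential reduction algorithm for linear programming. *Mathematical Programming*, **50**, 239–258 (1991).

[23] Y. Ye, M. J. Todd, S. Mizuno. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Mathematics of Operations Research*, **19**, 53–67 (1994).

[24] R.-J. Zhang, W. Fu, Y.-H. Dai. A primal-dual interior-point method for nonsymmetric conic optimization with conjugate-free scaling. arXiv:2608.09206 (2026).
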